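\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Ga}{\mathrm{Gamma}}

\title{The Price of Sociability Factors:\\ When Are Hierarchical Gamma Process Tensors Sparse?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hierarchical Gamma process tensor model of Tillinghast, Wang and Zhe gives each node $R_1$ location factors and $R_2$ sociability factors. It is sparse when these numbers are fixed and a size parameter $\alpha$ grows. We ask how the choice of factors affects sparsity, and whether sparsity passes to the hierarchical Dirichlet process model that is fitted to data. We answer both questions with one asymptotic formula for the density, uniform over the concentration and over the number and weights of the communities. The tensor process stays sparse exactly when $R_2=(R_1\log\alpha)^{o(1)}$. With three modes, fixed $\alpha>1$ and a growing number of factors split evenly, its density tends to $1/48$. The fitted model with fixed hyperparameters is at the opposite extreme from sparsity. Its density tends to one, and almost surely the tensor is fully observed at infinitely many sample sizes. We find the limit law of the number of missing entries. The formula also gives the limiting density $7/8$ for Williamson's mixture of Dirichlet network distributions, for all hyperparameters. Finally, a generalized Gamma process at the top level makes the tensor process sparse for every choice of factors.
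\end{abstract}

\section{Introduction}

In most multiway data, only a small fraction of the possible combinations of nodes is ever recorded. A prior for such data should reproduce this feature. \citet{tz21} obtained one from Gamma processes, following the sparse graphs of \citet{cf17}. \citet{twz21} added a second level of Gamma processes. In their model a node has $R_1$ location factors, which describe the node itself, and $R_2$ sociability factors, which describe its activity in $R_2$ overlapping communities. The user chooses how to divide a budget of factors between the two kinds.

Their sparsity guarantee fixes $R_1$ and $R_2$ and lets a size parameter $\alpha$ grow. The quantitative bounds later proved for the one-level model \citep{wang22} concern the same limit. Two questions remain. First, does the division of the factors affect sparsity? Second, the model used for inference draws a given number of indices from a mixture of products of hierarchical Dirichlet processes (HDPs). For which sample sizes is that model sparse?

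To answer them, we determine the asymptotic density of an HDP tensor with arbitrary community weights, allowing the hyperparameters to change with the sample size. We assign each node a depth, a logarithm of its top-level weight. Up to a negligible set, an entry is present exactly when the depths of its nodes lie in an explicit region. The density is the normalized volume of that region. This gives a necessary and sufficient condition for sparsity, with the following consequences.

The two kinds of factors are far from interchangeable. If $R_2$ is any positive power of $R_1\log\alpha$, the tensor process is dense, and we compute its density. For a fitted model with $K$ modes, concentration $a$ and fixed $R_2$, the density tends to zero with $O(a^K)$ draws and to one with $a^{K+\varepsilon}$ draws. The tensor process makes about $R_2a^K$ draws, so the known guarantee holds at the last exponent at which it can.

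A finer analysis for fixed hyperparameters shows that, with probability bounded away from zero, no entry is missing at all. With one community this probability tends to $\Gamma(1+a)^K/\Gamma(1+Ka)$. We also show that changing the top level of the tensor process removes the restriction on $R_2$.

\section{Background}

\noindent\textbf{Notation and Settings.} The number of modes $K\ge2$ is fixed. Let $\Scal$ be the set of distinct sampled indices $\bi=(i_1,\dots,i_K)$, and let $N=|\Scal|$. A node is \emph{active} if it occurs in some index in $\Scal$. With $D_k$ active nodes in mode $k$, the \emph{density} is
\[
\rho=\frac{N}{D_1\cdots D_K},
\]
and $\rho=0$ if $\Scal$ is empty. A sequence of tensors is \emph{sparse} if $\rho\to0$ in probability. A tensor is \emph{fully observed} if $\rho=1$. We write $\Ga(s)$ for the Gamma law with shape $s$ and scale one, $x_+=x\vee0$, $\log_+x=(\log x)_+$, and $|\Bcal|$ for the volume of a region $\Bcal$.

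\medskip
\noindent\textbf{The Tensor-Variate Process.} Let $\lambda_\alpha$ be Lebesgue measure on $[0,\alpha]^{R_1}$. The sparse tensor-variate process (STP) of \citet{twz21} is
\begin{equation}\label{eq:stp}
L_k\sim\Gamma\mathrm P(\lambda_\alpha),\qquad
W_{k,r}\mid L_k\sim\Gamma\mathrm P(L_k),\qquad
T\mid W\sim\mathrm{PRM}\Big(\sum_{r=1}^{R_2}W_{1,r}\times\dots\times W_{K,r}\Big).
\end{equation}
Here $\Gamma$P is a Gamma process, PRM is a Poisson random measure, and the draws at each level are conditionally independent. The atoms of $L_k$ are the nodes of mode $k$, and the atoms of $T$ form $\Scal$. The law of $\rho$ depends only on
\[
a=\alpha^{R_1}\qquad\text{and}\qquad R=R_2 .
\]

\noindent\textbf{HDP Tensors.} Let $G_k=\sum_j\beta^k_j\delta_{\theta^k_j}$ be independent Dirichlet processes (DPs) with concentration $a$ and diffuse base measure \citep{ferguson73}. Given these and concentrations $\gamma^k_r$, draw independent measures
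\[
H^k_r=\sum\nolimits_j\omega^k_{rj}\delta_{\theta^k_j}\sim\mathrm{DP}(\gamma^k_r,G_k),
\]
as in \citet{teh06}. Let $(\pi_r)$ be a finite or infinite sequence of positive community weights with sum one. An \emph{HDP tensor} consists of $n$ conditionally independent draws, possibly with repeats, from
\begin{equation}\label{eq:hdp}
w_\bi=\sum_r\pi_r\prod_{k=1}^K\omega^k_{ri_k}.
\end{equation}
The $\gamma^k_r$ may be random, but are independent of each other and of the $G_k$. We assume that, for a constant $\kappa\ge1$ and all $k,r$,
\begin{equation}\label{eq:A}
a\ge1/\kappa,\qquad \EE[\gamma^k_r/a]\le\kappa,\qquad \EE[(a/\gamma^k_r)^{1/\kappa}]\le\kappa .
\end{equation}

The model fitted by \citet{twz21}, which we call the \emph{finite projection}, has $\pi_r=1/R$ and $\gamma^k_r\sim\Ga(a)$. It satisfies \eqref{eq:A} with one $\kappa$ for all $a\ge a_0>0$. Indeed, $\EE(a/\gamma^k_r)^s=a^s\Gamma(a-s)/\Gamma(a)$ is bounded on that range when $0<s<a_0$. Conditionally on its total masses, the STP is also an HDP tensor, but with unequal weights.

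\section{Density}

\subsection{The Trade-off Between the Two Types of Factors}

We begin with the result for the STP. All proofs are in the Appendix.

\begin{theorem}\label{thm:stp}
For the process \eqref{eq:stp}, let $a\ge1$ and $R\ge1$ vary in any way such that $a+R\to\infty$. Then
\[
\rho-\frac1{K!}\left(\frac{\log R}{\log R+\log\log(a+e)}\right)^K\longrightarrow0
\quad\text{in probability.}
\]
In particular, when $\alpha^{R_1}\to\infty$, the STP is sparse if and only if $R_2=(R_1\log\alpha)^{o(1)}$.
\end{theorem}

For fixed $R_2$ the limit is zero, in agreement with Lemma 3.2 of \citet{twz21}. If instead $\alpha^{R_1}\to\infty$ and $R_2=(R_1\log\alpha)^{\vartheta+o(1)}$, then
\[
\rho\to\frac1{K!}\Big(\frac{\vartheta}{1+\vartheta}\Big)^K .
\]
Thus $\log\alpha$ communities already make the tensor dense when $R_1$ is fixed. For fixed $\alpha>1$, an even split $R_1=R_2\to\infty$ gives the density $1/(2^KK!)$, which is $1/48$ for three modes.

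\subsection{A Density Law for Finite Data}

Theorem \ref{thm:stp} follows from a law for all HDP tensors. Define the \emph{depth} of node $j$ in mode $k$, and the depth vector of an entry, by
\[
x^k_j=\log_+\frac1{a\beta^k_j},\qquad \x_\bi=(x^1_{i_1},\dots,x^K_{i_K}).
\]
Each mode has about $a$ nodes per unit of depth. For community $r$, put
\[
t_r=\frac{n\pi_r}{a^K},\qquad \ell_r=1+\log_+t_r,\qquad u_r=\log\ell_r .
\]
For a node of large depth $x$, the logarithm of a low-level weight is roughly $-e^x$ times an exponential variable. Community $r$ therefore reaches nodes down to depth $u_r$, and reaches deeper nodes with exponentially small probability. This motivates the definitions
\begin{equation}\label{eq:B}
\Lambda(\x)=\sum_r(t_r\wedge1)\exp\Big(-\sum_{k=1}^K(x_k-u_r)_+\Big),\qquad
\Bcal=\{\x\in[0,\infty)^K:\Lambda(\x)\ge1\}.
\end{equation}
Finally, let
\[
\Psi(y)=\log\Big(1+\sum_r\log(1+y\pi_r)\Big),\qquad d=\Psi(n/a).
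\]

\begin{theorem}\label{thm:law}
Consider any sequence of HDP tensors with $n\to\infty$ that satisfies \eqref{eq:A} with a fixed $\kappa$. The concentrations and the community weights may depend on $n$. Then the following hold in probability.
\begin{enumerate}
\item[(i)] $\rho-|\Bcal|/d^K\to0$.
\item[(ii)] $\rho\to0$ if and only if $\Psi(n/a^K)=o(\Psi(n/a))$.
\item[(iii)] If $n/a\to\infty$, then $D_k/(ad)\to1$. The active nodes are the nodes of depth at most $d$, with $o_P(D_k)$ exceptions.
\item[(iv)] If $n/a^K\to\infty$, then $N/(a^K|\Bcal|)\to1$. The set $\Scal$ differs from $\{\bi:\x_\bi\in\Bcal\}$ in $o_P(N)$ entries.
\end{enumerate}
The same conclusions hold if the modes share their top level, so that $G_1=\dots=G_K$.
\end{theorem}

Since the sequence is arbitrary, the convergence in (i) is uniform over all models satisfying \eqref{eq:A}. Part (iv) says that, beyond $a^K$ draws, the pattern of present entries is determined to first order by one number per node, however many sociability factors there are.

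\begin{cor}\label{cor:equal}
Let $\pi_r=1/R$, as in the finite projection. Put
\[
u=\log\Big(1+\log_+\frac n{Ra^K}\Big),\qquad v=\log_+\Big(R\wedge\frac n{a^K}\Big),\qquad
V_K(u,v)=\sum_{j=0}^K\binom Kj\frac{u^{K-j}v^j}{j!}.
\]
Under the hypotheses of Theorem \ref{thm:law},
\[
\rho-\frac{V_K(u,v)}{\big[\log\big(1+R\log(1+n/(Ra))\big)\big]^K}\longrightarrow0\quad\text{in probability.}
\]
For fixed $R$ and fixed $\vartheta,\varepsilon>0$, this gives
\[
\rho\to
\begin{cases}
0,& n=O(a^K),\\
\vartheta^K,& n\sim a^K\exp((\log a)^\vartheta),\quad \vartheta<1,\\
1,& n\ge a^{K+\varepsilon}.
\end{cases}
\]
\end{cor}

The theorem also covers infinitely many communities. The mixture of Dirichlet network distributions (MDND) of \citet{williamson16} is the case with $K=2$, $G_1=G_2$, a common constant $\gamma^k_r$, and independent stick-breaking (GEM) weights $(\pi_r)$. Its entries are the edges of a directed graph.

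\begin{cor}\label{cor:mdnd}
Under the hypotheses of Theorem \ref{thm:law}, if $a$ is bounded, then $\rho\ge1/K!-o_P(1)$ for every choice of community weights. For the MDND with any fixed hyperparameters, the number of distinct edges divided by the squared number of vertices tends to $7/8$ in probability.
\end{cor}

\subsection{Fully Observed Tensors}

Now fix $a$, a finite $R$, the weights $\pi_r$ and the values $\gamma^k_r>0$. Take independent $G_k$, and add draws one at a time. The density tends to one, and we describe the entries that are still missing.

Let $\Pi_1,\dots,\Pi_K$ be independent Poisson processes on $(0,\infty)^R$ with intensities
\begin{equation}\label{eq:Pi}
\frac{a\,(R-1)!\,\prod_r\gamma^k_r}{(\sum_r\gamma^k_r\xi_r)^R}\,d\xi .
\end{equation}
Call a point $\xi$ \emph{active} if $\min_r\xi_r<1$. For a set $J$ of at least two modes, call a tuple of active points $(\xi^k\in\Pi_k)_{k\in J}$ \emph{blocked} if
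\[
\min_r\sum_{k\in J}\xi^k_r>1 .
\]
Let $Z_J$ be the number of blocked tuples.

\begin{theorem}\label{thm:full}
As $n\to\infty$, the following hold.
\begin{enumerate}
\item[(i)] The variables $Z_J$ with $|J|=2$ are almost surely finite, and
\[
\frac{D_1\cdots D_K-N}{(a\log\log n)^{K-2}}\longrightarrow\sum_{|J|=2}Z_J\quad\text{in distribution.}
\]
\item[(ii)] $\PP(\rho=1)\to p:=\PP(Z_{\{1,\dots,K\}}=0)$, and $0<p<1$. If $R=1$, then
\[
p=\frac{\Gamma(1+a)^K}{\Gamma(1+Ka)},\qquad \EE Z_J=\zeta(2)\,a^2\quad(|J|=2).
\]
\item[(iii)] Almost surely, the tensor is fully observed for infinitely many $n$.
\end{enumerate}
\end{theorem}

For a matrix, the number of missing entries thus stays bounded in probability while both dimensions diverge. When $a=R=1$, the matrix is fully observed with limiting probability $1/2$. For the finite projection, one averages the limits over the $\gamma^k_r$. Part (iii) holds for every value of the hyperparameters, so it also holds under any hyperprior, and after conditioning on any finite pattern of observed indices.

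\section{Restoring Sparsity}

The restriction in Theorem \ref{thm:stp} arises because the top level supplies new nodes only logarithmically in $R$. Replace each $L_k$ in \eqref{eq:stp} by a generalized Gamma process \citep{brix99} with intensity $\nu(dw)\lambda_\alpha(d\theta)$, where
\[
\nu(dw)=\frac{w^{-1-\sigma}e^{-w}}{\Gamma(1-\sigma)}\,dw,\qquad 0<\sigma<1 .
\]
The lower level is unchanged, and each node keeps both types of factors.

\begin{prop}\label{prop:fix}
For the modified process, let $a\ge1$ and $a+R\to\infty$. For every $\varepsilon\in(0,1-\sigma]$,
\[
\rho=O_P\Big(R^{\,\varepsilon-(K-1)\sigma}\,\big(\log(a+e)\big)^{-K\sigma}\Big).
\]
In particular, the modified process is sparse however $R_1$ and $R_2$ are chosen.
\end{prop}

\section{Related Work}

\citet{tz21} and \citet{twz21} prove that the density of their processes tends to zero as $\alpha\to\infty$. For the one-level process, \citet{wang22} give an upper bound of order $(\log\alpha)^{-K}$ and a smaller lower bound. For graphs, \citet{cpr23} obtain sharp asymptotics for a large class of graphex processes, including the overlapping community model of \citet{tmc20}. These results keep the number of communities fixed and tie the number of draws to the size parameter. Theorem \ref{thm:law} lets both vary freely, which is needed to see the transitions above.

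An HDP tensor is edge exchangeable in the sense of \citet{ccb16} and \citet{cd18}. \citet{janson18} shows that the simple graphs of such models can be dense. His examples include product weights with geometric decay, whose limit is the half graph. The simplex behind our constant $1/K!$ is the tensor version of that shape. He also gives examples that are eventually essentially complete, and \citet{eriksson25} characterizes that property. In Theorem \ref{thm:full} the weights come from a standard prior, and the probability of completeness has a limit strictly between zero and one. \citet{ghalebi19} note that the MDND is not sparse, counting edges with multiplicity. Corollary \ref{cor:mdnd} counts distinct edges and gives the constant. They also use a heavy-tailed top level, in a dynamic model, and Proposition \ref{prop:fix} applies the same idea.

The number of clusters in an HDP sample grows like $\log\log n$. See \citet{tj10}, who also discuss the dependence on the number of groups, and \citet{clop19} and \citet{bcr20}. Theorem \ref{thm:law}(iii) is a uniform version of this known behavior. Our contribution is the count of distinct tuples. The scale-invariant Poisson limit of small DP weights, used for Theorem \ref{thm:full}, is classical \citep{abt99}.

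\section{Conclusion}

We have determined when hierarchical Gamma and Dirichlet process tensors are sparse, and their density when they are not. The original guarantee extends to $(R_1\log\alpha)^{o(1)}$ sociability factors and no further. It does not pass to a fixed fitted model as data accumulate. These are asymptotic statements about the prior, and several involve iterated logarithms, so the limits may be approached slowly. They make no claim about predictive accuracy on a given dataset.

\appendix
\section*{Appendix}

\section{Preliminary Estimates}

In this section and the next, $c$ and $C$ are positive constants depending only on $K$ and $\kappa$. Write $G=(G_1,\dots,G_K)$ and $\phi(y)=1-e^{-y}$. Since $\phi$ is increasing and concave, with $\phi(0)=0$ and $\phi(y)\le1\wedge y$,
\begin{equation}\label{eq:phi}
\phi(y)\phi(y')\le(1\wedge y)\phi(y')\le\phi(yy')\le(1\vee y)\phi(y').
\end{equation}
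The probability that $n$ draws hit a set of mass $w$ satisfies
\begin{equation}\label{eq:hit}
\phi(nw)\le1-(1-w)^n\le1\wedge nw\le2\phi(nw).
\end{equation}
Given $G$ and $\gamma=\gamma^k_r$, the weight $\omega^k_{rj}$ has law $\mathrm{Beta}(\gamma\beta,\gamma(1-\beta))$, where $\beta=\beta^k_j$. We first study one such weight.

\begin{lem}\label{lem:one}
Let $\gamma$ satisfy \eqref{eq:A}, let $\beta\in(0,1)$, and let $\omega\mid\gamma\sim\mathrm{Beta}(\gamma\beta,\gamma(1-\beta))$. Put $Y=a\omega$ and $b=\EE Y=a\beta$. For $s>0$ and $z=b\log(1+s)$,
\[
c\,(1\wedge z)\le\EE\phi(sY)\le Cz,\qquad \EE e^{-sY}\le Cz^{-1/\kappa}.
\]
\end{lem}

\begin{proof}
Let $\eta=\gamma/a$ and $f(\eta)=b\eta\log(1+s/\eta)$. The function $f$ increases and $f(\eta)/\eta$ decreases, so
\[
(1\wedge\eta)z\le f(\eta)\le(1\vee\eta)z .
\]
Given $\gamma$, take $S\sim\Ga(\gamma)$ independent of $\omega$. Then $S\omega\sim\Ga(\gamma\beta)$, and Jensen's inequality in $S$ gives
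\[
\EE[e^{-sY}\mid\gamma]\le\EE[e^{-sYS/\gamma}\mid\gamma]=e^{-f(\eta)}\le e^{-(1\wedge\eta)z}.
\]
The bound on $\EE e^{-sY}$ follows from $e^{-y}\le y^{-1/\kappa}$ and \eqref{eq:A}. The lower bound on $\EE\phi(sY)$ follows because $\PP(\eta\ge(2\kappa)^{-\kappa})\ge1/2$, by Markov's inequality.

For the upper bound, if $s\le1$ then $\EE\phi(sY)\le sb\le2z$. If $s>1$, let $m=\lceil sa\rceil$. Then $\phi(sY)\le1-(1-\omega)^m$, and
\[
\EE[1-(1-\omega)^m\mid\gamma]
=1-\prod_{i=0}^{m-1}\Big(1-\frac{\gamma\beta}{\gamma+i}\Big)
\le\beta\sum_{i=0}^{m-1}\frac\gamma{\gamma+i}\le\beta+f(\eta).
\]
The right side has mean at most $\kappa b+(1+\kappa)z\le Cz$.
\end{proof}

Next fix an entry $\bi$. Write $\x=\x_\bi$, $b_k=a\beta^k_{i_k}$, $Y_{r,k}=a\omega^k_{ri_k}$ and $B_\bi=\prod_k(1\vee b_k)$. Given $G$, the $Y_{r,k}$ are independent. Hence
\begin{equation}\label{eq:q}
q_\bi:=\EE[\phi(nw_\bi)\mid G]=1-\prod_r(1-p_r),\qquad
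p_r:=\EE\Big[\phi\Big(t_r\prod_kY_{r,k}\Big)\,\Big|\,G\Big].
\end{equation}
By \eqref{eq:hit}, $q_\bi\le\PP(\bi\in\Scal\mid G)\le2q_\bi$. The $r$th term of $\Lambda(\x)$ in \eqref{eq:B} equals
\[
\Lambda_r(\x)=(t_r\wedge1)\prod_k(1\wedge b_k\ell_r).
\]

\begin{lem}\label{lem:comm}
We have $c\Lambda_r(\x)\le p_r\le CB_\bi\Lambda_r(\x)$. If $t_r\ge1$, then also $1-p_r\le C\sum_k(b_k\ell_r)^{-1/\kappa}$.
\end{lem}

\begin{proof}
We condition on $G$ and drop the index $r$. If $t\ge1$, then \eqref{eq:phi} gives $p\ge\prod_k\EE\phi(t^{1/K}Y_k)$. Since $\log(1+t^{1/K})\ge c\ell$, Lemma \ref{lem:one} gives both lower bounds on $p$. The case $t<1$ reduces to $t=1$ through $\phi(ty)\ge t\phi(y)$.

For the upper bound, let $J=\{k:b_k\ell<1\}$. For all $s>0$,
\begin{align*}
\EE\phi(sY_k)&\le\phi(sb_k)\le(1\vee b_k)\phi(s), && k\notin J,\\
\EE\phi(sY_k)&\le Cb_k\log(1+s)\le Cb_k\int_0^\infty\phi(se^{-y})\,dy, && k\in J.
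\end{align*}
The first line uses Jensen's inequality. The second uses Lemma \ref{lem:one} and $\phi(v)\ge v/(1+v)$. Integrating out the $Y_k$ one at a time,
\[
p\le CB_\bi\prod_{k\in J}b_k\int_{[0,\infty)^J}\phi\big(te^{-\sum_ky_k}\big)\,d\y .
\]
The integrand is at most $(t\wedge1)\prod_{k\in J}\big(1\wedge(t\vee1)e^{-y_k}\big)$, whose integral is $(t\wedge1)\ell^{|J|}$.
\end{proof}

The next lemma shows that the transition at the boundary of $\Bcal$ has bounded width, whatever the community weights. Write $\one=(1,\dots,1)$.

\begin{lem}\label{lem:01}
Let $\Delta>0$.
\begin{enumerate}
\item[(a)] If $\x+\Delta\one\in\Bcal$, then $\PP(\bi\notin\Scal\mid G)\le Ce^{-c\Delta}$.
\item[(b)] If $\x-\Delta\one\in[0,\infty)^K\setminus\Bcal$, then $\PP(\bi\in\Scal\mid G)\le CB_\bi e^{-\Delta}$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Suppose that $\max_kx_k\le u_r-\Delta/2$ for some $r$. Then $t_r>1$ and $b_k\ell_r\ge e^{\Delta/2}$ for all $k$. So $1-q_\bi\le1-p_r\le Ce^{-\Delta/(2\kappa)}$. Otherwise, for every $r$, adding $\Delta$ to the largest coordinate $x_k$ increases $(x_k-u_r)_+$ by at least $\Delta/2$. Then $\Lambda(\x)\ge e^{\Delta/2}\Lambda(\x+\Delta\one)\ge e^{\Delta/2}$, and
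\[
1-q_\bi\le\exp\Big(-\sum_rp_r\Big)\le\exp(-ce^{\Delta/2}).
\]

(b) Put $\y=\x-\Delta\one$, so $\Lambda(\y)<1$. Every $r$ satisfies $u_r\le\max_ky_k$, since otherwise $t_r>1$ and $\Lambda_r(\y)=1$. Hence $\Lambda(\x)\le e^{-\Delta}\Lambda(\y)\le e^{-\Delta}$. Now use $q_\bi\le\sum_rp_r\le CB_\bi\Lambda(\x)$.
\end{proof}

\begin{lem}\label{lem:depth}
Let $F_k(x)$ be the number of nodes of depth at most $x$ in mode $k$. As $x_0\to\infty$, uniformly over $a\ge1/\kappa$,
\[
\sup_{x\ge x_0}\Big|\frac{F_k(x)}{ax}-1\Big|\to0\quad\text{in probability.}
\]
The same holds if node $j$ is counted with weight $1\vee a\beta^k_j$.
\end{lem}

\begin{proof}
Up to ordering, $\beta^k_j=g_j/S$, where the $g_j$ form a Poisson process with intensity $ag^{-1}e^{-g}dg$ and $S=\sum_jg_j\sim\Ga(a)$. Let $E_1(y)=\int_y^\infty g^{-1}e^{-g}dg=\log_+(1/y)+O(1)$. There is a unit-rate Poisson counting process $\mathcal P$ such that
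\[
F_k(x)=\mathcal P\big(aE_1(e^{-x}S/a)\big)\quad\text{for all }x\ge0 .
\]
The variables $\log(S/a)$ are tight over $a\ge1/\kappa$. So the argument of $\mathcal P$ is $a(x+O_P(1))$, uniformly in $x$. The claim follows from $\mathcal P(y)/y\to1$ almost surely. Weighting adds at most $\sum_ja\beta^k_j=a$ to the count.
\end{proof}

\section{Proof of Theorem \ref{thm:law} and Its Corollaries}

We never use independence between the $G_k$, so the proof also covers a shared top level.

\medskip
\noindent\textbf{Step 1: the region.} Let $h=\log\sum_r(t_r\wedge1)\ell_r$. We have
\[
\log(1+t_r)\le(t_r\wedge1)\ell_r\le t_r\wedge3\log(1+t_r),\qquad
\sum_r\log(1+y\pi_r)\ge\log(1+y).
\]
Thus $h\le\log(n/a^K)$. If $n/a^K\to\infty$, then $h=\Psi(n/a^K)+O(1)\to\infty$. If $n/a\to\infty$, then $d\to\infty$.

The set $\Bcal$ is closed under decreasing coordinates within $[0,\infty)^K$. Keeping only the largest coordinate in \eqref{eq:B} gives
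\begin{equation}\label{eq:tail}
\Lambda(\x)\le\exp(h-\max\nolimits_kx_k).
\end{equation}
So $\Bcal$ is empty if $h<0$, and $\Bcal\subset[0,h]^K$ otherwise. If $h\ge0$, then $u_r\le h$ for all $r$. In that case $\sum_kx_k\le h$ implies $\sum_k(x_k-u_r)_+\le h-u_r$, and hence $\Lambda(\x)\ge1$. Therefore
\begin{equation}\label{eq:vol}
h_+^K/K!\le|\Bcal|\le h_+^K .
\end{equation}

\noindent\textbf{Step 2: the nodes.} Assume $n/a\to\infty$, and let $\Theta=e^d-1$. Fix a node, put $b=a\beta^k_j$, and let $z_r=b\log(1+n\pi_r/a)$, so that $\sum_rz_r=b\Theta$. By \eqref{eq:hit}, given $G$ the node is active with probability between $q$ and $2q$, where
\[
q=1-\prod_r\EE[e^{-n\pi_r\omega^k_{rj}}\mid G].
\]
Lemma \ref{lem:one} gives $q\le Cb\Theta$. Suppose $b\Theta\ge1$. Either some $z_r\ge\sqrt{b\Theta}$, or else $\sum_r(1\wedge z_r)\ge\sqrt{b\Theta}$. In both cases Lemma \ref{lem:one} gives $1-q\le C(b\Theta)^{-c}$.

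Fix $\varepsilon\in(0,1)$. Nodes of depth at most $(1-\varepsilon)d$ are therefore inactive with conditional probability $o(1)$, uniformly. By Lemma \ref{lem:depth}, there are $(1-\varepsilon+o_P(1))ad$ of them, and $(2\varepsilon+o_P(1))ad$ further nodes have depth at most $(1+\varepsilon)d$. With probability tending to one, the conditional expected number of deeper active nodes is at most
\[
C\sum_{i\ge1}ad\,(1+(i+1)\varepsilon)\,e^{-i\varepsilon d}=o(ad).
\]
Apply Markov's inequality given $G$, and then let $\varepsilon\to0$. This proves (iii).

\medskip
\noindent\textbf{Step 3: the entries.} Assume $n/a^K\to\infty$. Fix an integer $m$, put $\Delta=h/m$, and cut $[0,2h)^K$ into the cubes $\Delta\bj+[0,\Delta)^K$ with $\bj\in\{0,\dots,2m-1\}^K$. By Lemma \ref{lem:depth}, each cube contains the depth vectors of $(1+o_P(1))(a\Delta)^K$ entries. The same holds when entries are counted with weights $B_\bi$.

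Call a cube \emph{inner} if $\Delta(\bj+2\cdot\one)\in\Bcal$, and \emph{outer} if $\Delta(\bj-\one)\in[0,\infty)^K\setminus\Bcal$. Inner cubes lie in $\Bcal$, and Lemma \ref{lem:01}(a) applies throughout them. Outer cubes are disjoint from $\Bcal$, and Lemma \ref{lem:01}(b) applies throughout them. Given $G$, the expected number of absent entries in inner cubes and present entries in outer cubes is thus $o_P((ah)^K)$.

The cubes form at most $K(2m)^{K-1}$ diagonal chains $\bj,\bj+\one,\dots$. By monotonicity of $\Bcal$, at most three cubes in each chain are neither inner nor outer. These remaining cubes have total volume at most $Ch^K/m$, and contain at most $(C/m+o_P(1))(ah)^K$ entries.

Finally, group the entries outside $[0,2h)^K$ according to the interval $[ih,(i+1)h)$ that contains their largest depth. Apply \eqref{eq:tail} and Lemmas \ref{lem:comm} and \ref{lem:depth}. With probability tending to one, the conditional expected number of these entries that are present is at most
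\[
C\sum_{i\ge2}\big(a(i+1)h\big)^Ke^{-(i-1)h}=o((ah)^K).
\]
Apply Markov's inequality, and let $m\to\infty$. The set $\{\bi:\x_\bi\in\Bcal\}$ has $a^K|\Bcal|+o_P((ah)^K)$ elements, and differs from $\Scal$ in $o_P((ah)^K)$ entries. With \eqref{eq:vol}, this proves (iv).

\medskip
\noindent\textbf{Step 4: the density.} To prove (i) and (ii), we may pass to subsequences along which each of $n/a$ and $n/a^K$ is bounded or tends to infinity. Since $a\ge1/\kappa$, there are three cases.

If both tend to infinity, then $\rho=(1+o_P(1))|\Bcal|/d^K$ by (iii) and (iv). Since $\rho\le1$, this gives (i). Part (ii) follows from \eqref{eq:vol} and Step 1.

If only $n/a$ tends to infinity, then $N\le n=O(a^K)$, so $\rho\to0$ by (iii). Both $|\Bcal|$ and $\Psi(n/a^K)$ are bounded, while $d\to\infty$. So (i) and (ii) hold.

If $n/a$ is bounded, then $a\to\infty$ and $n/a^K\to0$. Hence $\Bcal$ is eventually empty, and $\Psi(n/a^K)/\Psi(n/a)=O(a^{1-K})\to0$. It remains to show that $\rho\to0$. Generate each draw from \eqref{eq:hdp} by first choosing its community. Let $m_i$ count the draws that have the same node in mode $k$ as draw $i$, including draw $i$ itself. Condition on the concentrations and on the communities of the draws, and let $r$ be the community of draw $i$. Another draw shares its node with probability at most $1/(1+\gamma^k_r)+1/(1+a)$. So $m_i$ has conditional mean at most $1+n/\gamma^k_r+n/a$, and \eqref{eq:A} gives $\EE m_i^{1/\kappa}=O(1)$. By convexity,
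\[
\frac{D_k}n=\frac1n\sum_i\frac1{m_i}\ge\Big(\frac1n\sum_im_i^{1/\kappa}\Big)^{-\kappa}.
\]
Thus $n/D_k=O_P(1)$ and $\rho=O_P(n^{1-K})$. \qed

\begin{proof}[Proof of Corollary \ref{cor:equal}]
If $n<a^K$, then $\Bcal$ is empty and $u=v=0$. Otherwise
\[
\Bcal=\Big\{\x\in[0,\infty)^K:\sum_k(x_k-u)_+\le v\Big\}.
\]
The part of $\Bcal$ where exactly $j$ specified coordinates exceed $u$ has volume $u^{K-j}v^j/j!$. Hence $|\Bcal|=V_K(u,v)$.

Now fix $R$, so that $v$ is bounded. The case $n=O(a^K)$ was settled in Step 4. In the second case, $u\sim\vartheta\log\log a$ and $d\sim\log\log a$. In the third, $n/a^K\ge n^{\varepsilon/(K+\varepsilon)}$, so $u\sim d\sim\log\log n$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:mdnd}]
If $a$ is bounded above and below, then $\Psi(n/a)=\Psi(n/a^K)+O(1)$. So $h\sim d$, and the first claim follows from \eqref{eq:vol}.

For GEM weights, the strong law shows that $r^{-1}\log(1/\pi_r)$ converges almost surely to a positive constant. Condition on such a sequence, and let $s=\log\log n$. Then $\sum_r(t_r\wedge1)=O(\log n)$, and every $u_r$ is at most $s+O(1)$. On the other hand, the number of communities with $t_r\ge\sqrt n$ is of order $\log n$, and these have $u_r=s+O(1)$. Uniformly in $\x$, it follows that
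\[
\log\Lambda(\x)=s-(x_1-s)_+-(x_2-s)_++O(1),\qquad d=2s+O(1).
\]
Hence $\rho\to V_2(1,1)/4=(1+2+\tfrac12)/4=7/8$. By Theorem \ref{thm:law}(iii), the senders and the receivers both agree with the nodes of depth at most $d$, up to $o_P(d)$ exceptions. So $D_1$, $D_2$ and the number of vertices are asymptotically equal.
\end{proof}

\section{Proof of Theorem \ref{thm:stp} and Proposition \ref{prop:fix}}

\subsection{Proof of Theorem \ref{thm:stp}}

\noindent\textbf{Step 1: conditioning.} Let $S_k$ and $S_{k,r}$ be the total masses of $L_k$ and $W_{k,r}$, and put $\tau_r=\prod_k(S_{k,r}/a)$. Given the masses, the number $n$ of points of $T$ is Poisson with mean $a^K\sum_r\tau_r$. The total mass of a Gamma process is independent of its normalization. So, given all the masses and $n$, the STP is an HDP tensor with $\gamma^k_r=S_k$ and $\pi_r\propto\tau_r$.

The variables $S_k/a$ and $S_{k,r}/a$ have mean one and variance at most $2/a$. They are bounded away from zero in probability, uniformly over $a\ge1$. For large $a$ this is Chebyshev's inequality. For bounded $a$ it holds because the masses are positive and stochastically increasing in $a$. Also $\EE\tau_r=1$. By Markov's inequality, for every $\delta>0$ there is $\varepsilon\in(0,1)$ such that, with probability at least $1-\delta$,
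\begin{equation}\label{eq:good}
\varepsilon\le S_k/a\le1/\varepsilon\ \text{ for all }k,\qquad
\sum_r\tau_r\le R/\varepsilon,\qquad
\#\{r:\tau_r\ge\varepsilon\}\ge R/2 .
\end{equation}
On this event the Poisson mean is at least $\varepsilon Ra^K/2\to\infty$. After discarding an event of probability $o(1)$, $n$ is within a factor two of that mean, so $\tau_r/2\le t_r\le2\tau_r$ for all $r$. Condition \eqref{eq:A} holds with $\kappa=1/\varepsilon$.

\medskip
\noindent\textbf{Step 2: evaluation.} We work on this event, and constants may depend on $\varepsilon$. By \eqref{eq:good}, $h\ge\log(\varepsilon R/4)$. Moreover,
\[
\Lambda(\x)\le e^{-\sum_kx_k}\sum_r(t_r\wedge1)\ell_r^K\le Ce^{-\sum_kx_k}\sum_rt_r\le CRe^{-\sum_kx_k}.
\]
Thus $\Bcal$ lies in a simplex of side $\log R+O(1)$. Together with \eqref{eq:vol}, this gives
\[
(K!\,|\Bcal|)^{1/K}=\log R+O(1).
\]
Next, $e^d-1=\sum_r\log(1+t_ra^{K-1})$ lies between two positive multiples of $R\log(a+e)$. The upper bound follows from concavity, and the lower bound from the last condition in \eqref{eq:good}. Therefore
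\[
d=\log R+\log\log(a+e)+O(1)\to\infty .
\]
Apply Theorem \ref{thm:law}(i), which is uniform over the conditioning values in this event, and let $\delta\to0$. The criterion for sparsity follows from $\log a=R_1\log\alpha$. \qed

\subsection{Proof of Proposition \ref{prop:fix}}

Let $s=\sigma+\varepsilon\le1$. Given the top level, an entry whose nodes have weights $w_1,\dots,w_K$ has expected count $R\prod_kw_k$. It is present with probability at most $1\wedge R\prod_kw_k\le(R\prod_kw_k)^s$. Campbell's formula gives
\[
\EE N\le R^s\Big(a\int w^s\,\nu(dw)\Big)^K=O(R^sa^K).
\]
Now condition on the measures of all modes other than $k$, and let
\[
\Theta_k=\sum_r\log\Big(1+\prod_{k'\ne k}S_{k',r}\Big).
\]
A node of mode $k$ with top-level weight $w$ has independent $\Ga(w)$ weights in the communities. It is therefore inactive with probability $e^{-w\Theta_k}$, independently of the other nodes. By the marking theorem, $D_k$ is conditionally Poisson with mean
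\[
a\int\phi(w\Theta_k)\,\nu(dw)=a\,\frac{(1+\Theta_k)^\sigma-1}\sigma .
\]
The variables $S_{k',r}/a$ still have mean one and variance at most $2/a$, and the masses are still positive and stochastically increasing in $a$. The argument for \eqref{eq:good} gives $R\log(a+e)/\Theta_k=O_P(1)$. Hence $a(R\log(a+e))^\sigma/D_k=O_P(1)$. Dividing $N$ by $\prod_kD_k$ proves the bound, which tends to zero when $\varepsilon<(K-1)\sigma$. \qed

\section{Proof of Theorem \ref{thm:full}}

The parameters are fixed, so \eqref{eq:A} holds for some $\kappa$. Constants may now depend on all the parameters. Give node $j$ of mode $k$ the vector
\[
\xi^k_j=\Big(\frac{\log(1/\omega^k_{rj})}{\log n}\Big)_{r\le R}.
\]
For $\delta\in(0,1)$, let $Q_\delta=\{\xi:\min_r\xi_r\le2,\ \max_r\xi_r>\delta\}$.

\medskip
\noindent\textbf{Step 1: a Poisson limit.} We show that the vectors in $Q_\delta$ converge in distribution, as a finite point configuration, to $\Pi_k\cap Q_\delta$. The modes are independent, so we drop $k$.

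The $m$th factorial moment density of the weights $\{\beta_j\}$ is
\[
a^m(\beta_1\cdots\beta_m)^{-1}(1-\beta_1-\dots-\beta_m)^{a-1}
\]
on the simplex \citep{watterson76}. By the method of moments, the points $y_j=\beta_j\log n$ converge on every interval $[1/M,M]$ to a Poisson process with intensity $a\,dy/y$.

Write $\omega_{rj}=g_{rj}/\sum_ig_{ri}$, where the $g_{rj}\sim\Ga(\gamma_r\beta_j)$ are independent given $G$. The denominators do not depend on $n$, so their contribution to $\xi_j$ tends to zero. If $g\sim\Ga(\gamma_ry/\log n)$ and $x>0$, then $\PP(g\le n^{-x})\to e^{-\gamma_ryx}$, uniformly for $y\in[1/M,M]$. The vectors of the nodes with $y_j\in[1/M,M]$ therefore converge to a Poisson process with density
\[
\int_{1/M}^M\prod_r\big(\gamma_ry\,e^{-\gamma_ry\xi_r}\big)\,\frac{a\,dy}y .
\]
As $M\to\infty$, this increases to the density in \eqref{eq:Pi}.

For the other nodes, Lemma \ref{lem:one} and Markov's inequality give
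\[
\PP(\omega_{rj}\ge n^{-2}\mid G)\le Cy_j,\qquad
\PP(\omega_{rj}<n^{-\delta}\mid G)\le C_\delta\,y_j^{-1/\kappa}.
\]
So $\PP(\xi_j\in Q_\delta\mid G)\le C_\delta(y_j\wedge y_j^{-1/\kappa})$. The mean density of the weights is at most $C/\beta$ on $(0,1/2]$, and at most one weight exceeds $1/2$. Hence the expected number of nodes with $\xi_j\in Q_\delta$ and $y_j\notin[1/M,M]$ is at most $C_\delta M^{-1/\kappa}+o(1)$. The same bound holds for the limiting exponential vectors, so $\Pi_k\cap Q_\delta$ has finite mean size. Since the boundary of $Q_\delta$ has measure zero, letting $M\to\infty$ proves the claim.

\medskip
\noindent\textbf{Step 2: a gap around the threshold.} For each $k$ and $r$, the set
\[
A_{k,r}=\{0\}\cup\{\xi_r:\xi\in\Pi_k,\ \min\nolimits_{r'}\xi_{r'}\le2\}
\]
is compact, because only finitely many of its elements exceed any $\delta>0$. So $A_{1,r}+\dots+A_{K,r}$ is compact. It almost surely avoids $1$, since the intensities are absolutely continuous.

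Given $\varepsilon>0$, choose $\delta<1/(K+1)$ so that, with probability at least $1-\varepsilon$, all $R$ of these sumsets are at distance more than $(K+1)\delta$ from $1$. Call this event $E$. Let $Z^\delta_J$ count the blocked tuples whose points all lie in $Q_\delta$. On $E$, deleting the points with $\max_r\xi_r\le\delta$ from a blocked tuple leaves all its coordinate sums above $1$. At least two points must remain, because each is active. Conversely, a blocked tuple extends to all $K$ modes, since every $\Pi_k$ has infinitely many active points. Thus, on $E$,
\begin{equation}\label{eq:trunc}
Z_J=Z_J^\delta\ \text{ for }|J|=2,\qquad
Z_{\{1,\dots,K\}}=0\iff Z^\delta_J=0\ \text{ for all }J .
\end{equation}
As $\varepsilon$ is arbitrary, $Z_J$ is almost surely finite when $|J|=2$.

\medskip
\noindent\textbf{Step 3: the missing entries.} Call a node \emph{heavy} if $\max_r\xi_r\le\delta$, \emph{middle} if $\xi\in Q_\delta$, and \emph{light} if $\min_r\xi_r>2$. Lemma \ref{lem:one} and $\sum_j\beta^k_j=1$ give
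\[
\EE\sum_{k,r,j}(1\wedge n^2\omega^k_{rj})\le C\log n .
\]
Consequently, only $O_P(\log n)$ nodes are not light, and the probability that some light node is active is $O(n^{-1}\log n)$.

By Step 1, with probability at least $1-\varepsilon-o(1)$, sums formed from the middle nodes also stay more than $(K+1)\delta$ away from $1$. We work on this event. Consider an entry with no light node, write $\xi^1,\dots,\xi^K$ for the vectors of its nodes, and let $J$ be the set of modes in which its node is middle. Put
\[
\chi=\min_r\sum_{k=1}^K\xi^k_r,\qquad \chi_J=\min_r\sum_{k\in J}\xi^k_r .
\]
Then $\chi_J\le\chi\le\chi_J+K\delta$ and $(\min_r\pi_r)n^{-\chi}\le w_\bi\le n^{-\chi}$. If $\chi_J<1$, then $\chi<1-\delta$, and given the weights the entry is absent with probability at most $\exp(-cn^\delta)$. Otherwise $\chi>1+\delta$, and it is present with probability at most $n^{-\delta}$. There are $O_P((\log n)^K)$ such entries. Outside an event of probability $o(1)$, each of them is therefore present exactly when $\chi_J<1$.

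Every mode has a heavy node with probability tending to one. So all heavy nodes are active, and a middle node is active exactly when $\min_r\xi_r<1$. Let $D^*_k$ count the heavy nodes, and let $Z^{\delta,n}_J$ count the blocked tuples of middle nodes. With probability at least $1-\varepsilon-o(1)$,
\begin{equation}\label{eq:holes}
D_1\cdots D_K-N=\sum_{|J|\ge2}Z^{\delta,n}_J\prod_{k\notin J}D^*_k .
\end{equation}
On this event, Theorem \ref{thm:law}(iii) gives $D^*_k=D_k-O_P(1)=(1+o_P(1))\,a\log\log n$. By Step 1, the $Z^{\delta,n}_J$ converge jointly in distribution to the $Z^\delta_J$. Combine \eqref{eq:holes} with \eqref{eq:trunc}, and let $\varepsilon\to0$. This proves (i) and the convergence in (ii).

\medskip
\noindent\textbf{Step 4: the constants.} With positive probability, no $\Pi_k$ has a point in $Q_{1/K}$, and then no tuple is blocked. With positive probability, both $\Pi_1$ and $\Pi_2$ have a point in $(1/2,1)^R$, and then some tuple is blocked. So $0<p<1$.

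If $R=1$, the intensity is $a\,d\xi/\xi$. The largest active point of $\Pi_k$ has distribution function $x^a$ on $(0,1)$. No tuple is blocked exactly when these $K$ largest points have sum at most one. Dirichlet's integral gives
\[
p=\int_{x_k>0,\ \sum_kx_k\le1}\prod_kax_k^{a-1}\,d\x=\frac{\Gamma(1+a)^K}{\Gamma(1+Ka)} .
\]
For $|J|=2$, Campbell's formula gives
\[
\EE Z_J=a^2\int_0^1\int_{1-x}^1\frac{dy\,dx}{xy}=a^2\int_0^1\frac{-\log(1-x)}x\,dx=\zeta(2)\,a^2 .
\]

\noindent\textbf{Step 5: recurrence.} Put the top-level weights in stick-breaking order. Let $\Fcal_m$ be generated by all $\beta^k_j$ and $g^k_{rj}$ with $j\le m$, and take $F\in\Fcal_m$ with $\PP(F)>0$. Given $\Fcal_m$, the remaining weights in each mode are a constant multiple of an independent copy of the original weights. The intensity $a\,dy/y$ is invariant under scaling, and the first $m$ nodes have $y_j\to\infty$. So the Poisson limit in Step 1 is unchanged under $\PP(\cdot\mid F)$, jointly over the modes. All error bounds increase by at most the factor $1/\PP(F)$. Hence $\PP(\rho=1\mid F)\to p$.

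Let $I$ be the event that $\rho=1$ for infinitely many $n$. By Fatou's lemma, $\PP(I\mid F)\ge p$ for every such $F$. Thus $\PP(I\mid\Fcal_m)\ge p$, and martingale convergence gives $\PP(I\mid\Fcal_\infty)\ge p>0$ almost surely. Given $\Fcal_\infty$, the draws are i.i.d., and $I$ is invariant under finite permutations of them. The Hewitt--Savage zero--one law gives $\PP(I\mid\Fcal_\infty)=1$ almost surely, which proves (iii). \qed

\end{document}
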